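# Three Time Windows Make Functional Dependency Implication Undecidable on Gap-Free Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**—Temporal graph functional dependencies attach a time window to a functional dependency (FD), so that two facts are compared only if their distance in time, or *lag*, lies in the window. This paper asks whether such rules can be reasoned about together with ordinary FDs, which have no window. We consider finite histories with one tuple at every timestamp, and rules with no constants and no comparisons between different attributes. (1) We give three fixed windowed FDs, with lags 1, 2 and 3, in whose presence implication between ordinary FDs is undecidable. Consequently, no effective axiomatization is sound and complete. (2) Outside the multiples of three and a finite set, the lags at which an FD is implied can form any set decidable in linear time from unary input. Conversely, every such lag set is decidable in near-linear time on a RAM. (3) Both thresholds are exact. Implication takes linear time if the windows of the premises reach at most lag 2, and it is decidable if at most two premises are windowed.

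**Index Terms**—temporal dependencies, implication, undecidability, partition lattices

## I. Introduction

Implication of functional dependencies has a finite axiomatization [1] and a linear-time algorithm [2]. Extensions of FDs to evolving data aim to keep a comparable theory. The temporal graph functional dependencies (TGFDs) of Alipourlangouri, Mansfield, Chiang and Wu [3] compare two matches of a pattern only if they lie between $p$ and $q$ time units apart. For reasoning, [3] proposes an axiom system and a *temporal closure*, which records the lags at which each derived equality holds.

Most rule sets also contain rules that hold regardless of time. The case study in [3] already has one in effect: it uses the window $(1,31)$ on a history of 31 snapshots.

**Example 1:** A patient's log has one row for each eight-hour shift. It records the nursing team $P$, the physician $K$, the dose $A$ and the drug lot $B$. Three rules apply.

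- The same team returns after three shifts.
- A physician who covers two consecutive shifts gives the same dose in both.
- A physician who covers two shifts sixteen hours apart uses the same lot in both.

With the lag as a subscript, these rules are
$$\Sigma_3=\{\ \emptyset\to_3 P,\quad K\to_1 A,\quad K\to_2 B\ \}.$$
An administrator adds further columns and ordinary FDs, and asks whether one of those FDs is redundant. We show that no algorithm answers all such questions. □

The example raises three questions. Which sets of lags can a temporal closure contain? Is implication decidable, or at least axiomatizable? If not, how many windows, and how long, can be allowed?

**Contributions.** Throughout, histories are finite, of arbitrary length and without gaps, and values come from an infinite domain.

(1) For fixed rules, implication at lag $d$ can be decided in time $O(d\log^2 d)$ (Section II). Conversely, $\Sigma_3$ and ordinary FDs realize every set that a multitape Turing machine decides in time $O(d)$, apart from the multiples of three and finitely many other lags (Section III).

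(2) Implication of ordinary FDs in the presence of $\Sigma_3$ is $\Pi^0_1$-complete. Deciding whether an FD can be enforced through some finite window is $\Sigma^0_2$-complete (Sections IV-A and IV-B).

(3) Three windowed premises and lag three are both necessary. So are a window consisting of one lag greater than 1, and an ordinary FD with a composite left side (Section IV-C).

The undecidability results need ordinary FDs, which the finite windows of [3] cannot express uniformly in the length of the history. Corollary 2 gives the consequence for finite windows.

## II. Windowed Functional Dependencies

### A. Histories and Dependencies

**Syntax.** A *windowed FD* is $X\to_\Delta Y$, where $X$ and $Y$ are sets of attributes and $\Delta=[p,q]$ with integers $1\le p\le q$. As in [3], $X$ may be empty. We write $X\to_d Y$ for $\Delta=[d,d]$. An *ordinary FD* $X\to Y$ has $\Delta=[1,\infty)$.

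**Semantics.** A *history* is a finite sequence $r_0,\dots,r_T$ of tuples. It satisfies $X\to_\Delta Y$ if
$$|i-j|\in\Delta\ \text{ and }\ r_i[X]=r_j[X]\quad\Longrightarrow\quad r_i[Y]=r_j[Y].$$
For a finite set $\Sigma$ of rules, $\Sigma\models\sigma$ means that every history satisfying $\Sigma$ satisfies $\sigma$. The *lag set* of $X\to Y$ is
$$\Lambda(\Sigma,X\to Y)=\{d\ge1:\Sigma\models X\to_d Y\}.$$
Thus $\Sigma\models X\to_\Delta Y$ if and only if $\Delta$ is contained in the lag set.

**Relationship to TGFDs.** A windowed FD is a TGFD whose pattern is one wildcard node $x$ and whose literals have the form $x.C=x.C$. We read satisfaction as the absence of violations, as in the validation problem of [3].

Implication between these rules is the same over temporal graphs as over histories. A history is a temporal graph with one node. Conversely, a temporal graph in [3] has a fixed node set. From a counterexample graph we may therefore pick one node in each snapshot, including the two violating ones, and obtain a counterexample history.

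The equivalence also holds if nodes have unique persistent identifiers and the identifier is added to every left side: follow the violating node. So an empty left side may be read as "for the same entity".

### B. Temporal Closure

We identify partitions with equivalence relations and order them by inclusion. The meet $\wedge$ is intersection, and the join $\vee$ is the equivalence generated by the union. We write:

- $\bot$ and $\top$ for the least and the greatest partition;
- $H_m$ for congruence modulo $m$;
- $\langle0,d\rangle$ for the partition whose only nontrivial class is $\{0,d\}$;
- $\Delta(E)$ for the equivalence generated by the pairs $(i,j)\in E$ with $|i-j|\in\Delta$.

Fix $\Sigma$, $X\to Y$ and $d$. Let $\theta_d$ be the least assignment of partitions of $\{0,\dots,d\}$ to attributes such that $\theta_d(C)\ge\langle0,d\rangle$ for $C\in X$ (the *seed*), and
$$\theta_d(C)\ \ge\ \Delta\Big(\bigwedge_{C'\in X'}\theta_d(C')\Big)\qquad\text{for all }(X'\to_\Delta Y')\in\Sigma,\ C\in Y'. \tag{1}$$
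An empty meet is $\top$. We call $\theta_d(C)$ the *value* of $C$, the meet in (1) the *input* of the rule, and the right side its *output*. This is the chase [4], written with partitions [5].

**Lemma 1:** *$d\in\Lambda(\Sigma,X\to Y)$ if and only if $(0,d)\in\theta_d(C)$ for all $C\in Y$. For fixed rules, this can be decided in time $O(d\log^2d)$ on a RAM.*

**Proof:** Let $r_i[C]$ be the class of $i$ in $\theta_d(C)$. This history satisfies $\Sigma$, and it violates $X\to_dY$ if the condition fails. Conversely, cut any counterexample down to the segment between its two violating tuples. It still satisfies $\Sigma$, so its agreement partitions contain the seed and satisfy (1). They therefore contain $\theta_d$, and the condition fails.

For the time bound, proceed as in congruence closure [6] and rename the smaller class at each merge. Each of the $O(d)$ entries is renamed $O(\log d)$ times. Initially, and after each renaming, check the $O(1)$ windowed pairs through that row. Also look up or insert the row's left-side class names in a balanced search tree for each ordinary FD. Queue the required merges. Each such step costs $O(\log d)$. □

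## III. Computing with Ordinary FDs

**Overview.** The rules $\Sigma_3$ and the seed turn the timeline into a ladder. Ordinary FDs then compute least fixed points in the lattice of partitions of that ladder. The rules cannot name a position, compare different attributes, or tell past from future. Nevertheless, we define single links near the ends (Section III-A), then periodic links (Section III-B), and then equational deductions (Section III-C).

### A. The Ladder

The goal will be $S\to G$. Add the ordinary FDs $P\to K$ and $S\to K$ to $\Sigma_3$. All later FDs have nonempty left sides and new attributes on the right, so they do not change the values of $S,P,K,A,B$. We use the same letter for an attribute and its value.

Let $d=3k+1$. Then $S=\langle0,d\rangle$ and $P=H_3$, and $K$ merges the residues 0 and 1. Hence $A$ consists of the pairs $\{3i,3i+1\}$, and $B$ of the pairs $\{3i+1,3i+3\}$.

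All later values lie below $K$, and restricting such partitions to one class of $K$ preserves meets and joins. We therefore keep only the points $0,1,3,4,\dots,3k,3k+1$, and renumber them $0,\dots,N$, where $N=2k+1$. Put $\bar u=N-u$. We obtain the *ladder*:

- $P$ is the partition by parity;
- $A$ is the matching $\{0,1\},\{2,3\},\dots,\{N-1,N\}$;
- $B$ is the matching $\{1,2\},\{3,4\},\dots,\{N-2,N-1\}$;
- $S$ joins $0$ and $\bar0$.

For $d=3k+2$, the points $0,2,3,5,\dots,3k,3k+2$ form the same ladder with $A$ and $B$ exchanged.

**Definition 3.1:** A family of partitions of the ladder, one for each large $k$, is *definable* if finitely many further ordinary FDs give some attribute that value for all $k\ge k_0$. A *test* is an attribute whose value is always $\bot$ or $S$. It *succeeds* if its value is $S$. □

In every construction below, the FDs and $k_0$ are computable. For a new attribute $E$, the rule $CC'\to E$ defines a meet, and the rules $C\to E$, $C'\to E$ define a join. For a lattice term $f$, we define the least $E$ with $E\ge f(E)$ by evaluating $f(E)$ in new attributes and adding an FD from the result to $E$. Tests are closed under conjunction and disjunction.

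**Example 2:** Consider the test
$$\gamma_1=S\wedge\big(A\vee((S\vee A)\wedge P)\big).$$
If $d\equiv1\pmod 3$, then $(0,1)\in A$ and $(1,\bar0)\in(S\vee A)\wedge P$, so it succeeds. If $d\equiv2$, then $A$ leaves both ends unmatched and $(S\vee A)\wedge P=\bot$, so it fails. Exchanging $A$ and $B$ gives a test $\gamma_2$ with the opposite behavior on these two residues. □

The *mirror* $u\mapsto\bar u$ preserves $S,P,A,B$, and hence every definable family. It exchanges even and odd points. In this section, $[u,v]$ denotes the partition generated by $(u,v)$ and $(\bar u,\bar v)$. An *anchor* is a point $c$ or $\bar c$, where $c$ does not depend on $k$.

**Lemma 2:** *If $u$ and $v$ are anchors and $v\ne\bar u$, then $[u,v]$ is definable.*

**Proof:** We first define $[0,n]$ and $[\bar0,n]$ by induction on the constant $n$. For $n=0$ they are $S\wedge P$ and $S$. For $n=1$,
$$[\bar0,1]=(S\vee A)\wedge P,\qquad [0,1]=([\bar0,1]\vee S)\wedge A.$$

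Let $n\ge1$. Let $M\in\{A,B\}$ be the matching that contains $\{n,n+1\}$, and let $e\in\{0,\bar0\}$ have the parity of $n$. If $M=A$, then $n\ge2$ and $e=0$, and we let $f=1$ be the partner of $e$. If $M=B$, then $e$ has no partner, and $f,\bar f$ are to be omitted below.

The nontrivial classes of $[\bar e,n]\vee M$ are $\{\bar e,\bar f,n,n+1\}$, its mirror image, and pairs of $M$. Meeting with $P$ splits those pairs. Hence the only possibly nontrivial classes of
$$J=\big(([\bar e,n]\vee M)\wedge P\big)\vee S$$
are $\{e,\bar e,n+1,\overline{n+1}\}$, $\{\bar f,n\}$ and $\{f,\bar n\}$. In $[e,n]\vee M$, the set $\{e,f,n,n+1\}$ and its mirror image are two different classes. Therefore
$$[e,n+1]=J\wedge([e,n]\vee M),\qquad [\bar e,n+1]=([e,n+1]\vee S)\wedge P.$$
This completes the induction.

Since $[0,\bar n]=[\bar0,n]$ and $[\bar0,\bar n]=[0,n]$, we have $[0,u]$ and $[\bar0,u]$ for every anchor $u$. For the remaining anchors $u,v\notin\{0,\bar0\}$ with $v\ne\bar u$,
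$$[u,v]=([0,u]\vee[0,v])\wedge([\bar0,u]\vee[\bar0,v]).\qquad\square$$

We can now test individual pairs. Let $U$ be definable, and let $g,g'$ be distinct nonzero even anchors. For large $k$,
$$S\wedge\big((U\wedge[g,g'])\vee[0,g]\vee[\bar0,g']\big) \tag{2}$$
succeeds if and only if $(g,g')\in U$. Indeed, if $(g,g')\in U$, the join connects $0,g,g',\bar0$. Otherwise $U\wedge[g,g']=\bot$ by mirror symmetry, and the join has the disjoint classes $\{0,g,\overline{g'}\}$ and $\{\bar0,\bar g,g'\}$.

### B. Periodic Links

Mirror symmetry cannot be broken, so we compute on the even points and let the odd points carry a disjoint copy. Call the point $2i$ *cell* $i$, for $0\le i\le k$. We identify a partition of the cells with its union with its mirror image. This identification preserves meets and joins. By Lemma 2, a single link between two anchor cells is definable.

Let $\mathrm{Per}_m(i,j)$ be the partition generated by all pairs of cells of the form $(i+mt,\,j+mt)$, $t\in\mathbb Z$.

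**Lemma 3:** *For all constants $m\ge1$ and $0\le i<j$, $\mathrm{Per}_m(i,j)$ is definable.*

**Proof:** For every $c\ge1$ we have $\mathrm{Per}_m(i,j)=\bigvee_{0\le s<c}\mathrm{Per}_{cm}(i+sm,j+sm)$. So we may assume $m>3(j-i)$. We work with the points of the ladder.

First, $H_{2m}$ is the least partition $E$ such that
$$E\ \ge\ [0,2m]\vee((E\vee A)\wedge P)\vee((E\vee B)\wedge P).$$
It is a solution, because each matching pairs every residue modulo $2m$ with one residue of the other parity. Conversely, suppose a solution contains $(n,n+2m)$, and $n+2m<N$. The edges $\{n,n+1\}$ and $\{n+2m,n+2m+1\}$ lie in the same matching, so the solution contains $(n+1,n+2m+1)$. By induction it contains $H_{2m}$. Thus $H_{2m}$ is definable.

For a constant $n$, let $M$ be the matching that contains $\{n,n+1\}$, and put
$$I_n=(H_{2m}\vee[n,n+1])\wedge M.$$
This consists of the edges congruent modulo $2m$ to $\{n,n+1\}$ or to its mirror image. The join $I=I_{2i}\vee\dots\vee I_{2j-1}$ contains every required pair $(2i+2mt,\,2j+2mt)$. It uses edges from at most $4(j-i)<2m$ residue classes, so its classes are intervals of diameter at most $4(j-i)$.

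The partition $H_{2m}\vee[2i,2j]$ lies below $P$. On the even points it merges only the residues $2i$ and $2j$. Two distinct even points in one of its classes either form a required pair or are at distance at least $2m-2(j-i)>4(j-i)$. Hence
$$\mathrm{Per}_m(i,j)=I\wedge(H_{2m}\vee[2i,2j]).\qquad\square$$

### C. Equational Loops

We use terms built from constants by one binary operation. The expression $f(s_1,\dots,s_l)$ abbreviates $(\cdots(f\cdot s_1)\cdots)\cdot s_l$. The constants are *symbols* and, for each *register* $a$, a sequence $a^0,a^1,\dots$. Entailment is ordinary entailment between ground equations.

**Definition 3.2:** A *loop* has three parts.

- The *body* is a finite set of equations in symbols, registers $a$ and primed registers $a'$. Its instance $t$ replaces $a$ by $a^t$ and $a'$ by $a^{t+1}$.
- The *frame* is a finite set of equations in symbols and the constants $a^0$ and $a^n$, where $n$ is a parameter.
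- The *goal* is an equation $z^n=\mathsf{acc}$, for a register $z$ and a symbol $\mathsf{acc}$.

Let $\mathcal E_n$ consist of the frame and the instances $0\le t<n$. Let $\mathcal E_n^+$ consist of the frame and all instances $t\ge0$. □

**Lemma 4:** *For every body there is a number $m$ with the following property. For every frame, goal and $0\le\rho<m$, there is a test that, for all large $n$ and $k=m(n+1)+\rho$, succeeds if $\mathcal E_n$ entails the goal and fails if $\mathcal E_n^+$ does not.*

**Proof:** *Layout.* Group the cells into triples $(3u,3u+1,3u+2)$, each with a left, a middle and a right cell. Group the triples into blocks of $m$ cells. Choose $m$ so that a block has one triple for each register, primed register and other subterm of the body, and one spare triple. The middle cell of a term's triple is its *home*. Block $t$ represents instance $t$.

In every block, make the following links whenever both cells exist.

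1. For a term $s\cdot s'$, link its left cell to the home of $s$ and its right cell to the home of $s'$.
2. Link the homes of the two sides of each equation.
3. Link the home of $a'$ to the home of $a$ in the next block. Link the home of each symbol to its home in the next block.

Each family of links is some $\mathrm{Per}_m(i,j)$ with $i<m$.

In the frame and goal, $a^0$ and the symbols of the body use their homes in block 0, and $a^n$ uses its home in block $n$. Give the other subterms the spare triples of the first few blocks, and link as in 1 and 2. Since $\rho$ is fixed, these finitely many links join anchors. By Lemmas 2 and 3, the join $W$ of all links is definable.

*Closure.* Let $U$ be the least partition above $W$ such that
$$U\ \ge\ \big((U\wedge\mathrm{Per}_3(0,3))\vee\mathrm{Per}_3(0,1)\big)\wedge\big((U\wedge\mathrm{Per}_3(2,5))\vee\mathrm{Per}_3(1,2)\big).$$
Right cells are singletons in the first operand, and left cells are singletons in the second. The inequality therefore says exactly this:

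(∗) If two triples have equivalent left cells and equivalent right cells, then their middle cells are equivalent.

Apply the test (2) to $U$ and the homes of $z^n$ and $\mathsf{acc}$.

*Correctness.* Define a product on the classes of $U$ by (left class) $\cdot$ (right class) $=$ (middle class) for each complete triple, and arbitrarily elsewhere. It is well defined by (∗). Interpret each constant of $\mathcal E_n$ and of the goal by the class of its home, which is consistent by 3. By 1, every subterm evaluates to the class of its home. By 2, this algebra satisfies $\mathcal E_n$. So the test succeeds if $\mathcal E_n$ entails the goal.

Conversely, take a model of $\mathcal E_n^+$ in which the goal is false. Label each home with the value of its term. Label the left and right cells of each term $s\cdot s'$ with the values of $s$ and $s'$. Give every other cell a label of its own. Equality of labels contains $W$ and satisfies (∗), so it contains $U$. It separates the two homes of the goal, and the test fails. □

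An *$h$-stack machine* is deterministic. In one step it reads its state and the top letter of each stack, changes state, and replaces each top letter by a word of length at most two. A bottom marker $\#$ is never removed. The input starts on stack 1. The machine always has a next step, and it never leaves its accepting state $\mathsf{acc}$.

A Turing machine with $l$ tapes is simulated step for step with $2l$ stacks, after one initial step, by keeping the scanned letters in the state.

**Lemma 5:** *For every $h$ there is one body for which every $h$-stack machine has a frame with the following property. If the machine accepts $1^n$ within $2n$ steps, then $\mathcal E_n$ entails $z^n=\mathsf{acc}$. Otherwise $\mathcal E_n^+$ does not entail it.*

**Proof:** Use registers $z$ for the state, $w_1,\dots,w_h$ for the stacks, and $v$ for building the input. Abbreviate
$$g=\delta(z,\mathsf{top}(w_1),\dots,\mathsf{top}(w_h)),\qquad u_{i0}=\mathsf{pop}(w_i),$$
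$$u_{ij}=\mathsf{push}(u_{i,j-1},\mathsf{sym}_{ij}(g))\qquad(j=1,2).$$
One machine step is described by
$$z'=\mathsf{next}(g),\qquad w_i'=\mathsf{sel}(\mathsf{len}_i(g),u_{i0},u_{i1},u_{i2}),$$
$$\mathsf{sel}(j,u_{i0},u_{i1},u_{i2})=u_{ij}\qquad(j=0,1,2).$$
The body contains two consecutive copies of these equations, connected through intermediate registers, and the equation $v'=\mathsf{push}(v,1)$. For every subterm $\mathsf{push}(u,s)$ it also contains
$$\mathsf{pop}(\mathsf{push}(u,s))=u,\qquad\mathsf{top}(\mathsf{push}(u,s))=s.$$

The frame lists the finite tables of the machine. The table $\delta$ names the applicable transition. The tables $\mathsf{next}$, $\mathsf{len}_i$ and $\mathsf{sym}_{ij}$ give its new state and the length and letters of the word it writes on stack $i$. The frame also contains
$$z^0=\mathsf{start},\qquad\mathsf{top}(v^0)=\#,\qquad w_1^0=v^n,\qquad w_i^0=v^0\quad(i>1).$$

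Consider any model of $\mathcal E_n$. Say that every element *spells* the empty word, and that $x$ spells $\omega s$ if $\mathsf{top}(x)=s$ and $\mathsf{pop}(x)$ spells $\omega$. Then $v^n$ spells $\#1^n$, so the initial registers spell the initial stacks.

Suppose $z$ is the current state and each $w_i$ spells stack $i$. Then $g$ is the current transition. If it writes $j$ letters on stack $i$, then $w_i'=u_{ij}$, which spells the new stack. By induction, $z^n$ is the state after $2n$ steps. This proves the first claim.

For the second, interpret the registers by the actual run and the function symbols by the intended operations on words and tables. Add one element for each partial application of a function symbol, and define the remaining products arbitrarily. This is a model of $\mathcal E_n^+$ in which distinct states are distinct elements. □

### D. Universality

**Theorem 1:** *Let $L$ be a set of positive integers decided by a multitape Turing machine within $cd$ steps on input $1^d$. From the machine and $c$ one can compute a finite set $F$ of ordinary FDs such that, for some finite set $D$,*
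$$\Lambda(\Sigma_3\cup F,\ S\to G)=L\cup\{3,6,9,\dots\}\cup D.$$

**Proof:** Let the machine have $l$ tapes. Take the body of Lemma 5 for $h=2(l+1)$, and its number $m$ from Lemma 4. We first treat $d=3k+1$.

*Large lags.* For each $0\le\rho<m$, the language
$$\{1^n:\ 3(m(n+1)+\rho)+1\in L\}$$
is decidable in linear time with $l+1$ tapes. We use the linear speed-up theorem [9]: a linear-time machine with at least two tapes can be effectively replaced by one with the same number of tapes that runs within $1.5n$ steps for large $n$. So an $h$-stack machine decides this language within $2n$ steps for large $n$. That machine depends on $m$, but it enters only the frame, on which $m$ does not depend.

Lemmas 4 and 5 now give a test that decides $d\in L$ for large $k\equiv\rho\pmod m$. This congruence can itself be tested: apply (2) to $\mathrm{Per}_m(1,m+1)$ and the cells $1$ and $k-\rho-m+1$. Take the conjunction of the two tests, and then the disjunction over $\rho$. The result decides $d\in L$ for all $k\ge k_0$, with $k_0$ computable.

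*Small lags.* Put
$$R_1=\big(((S\vee A)\wedge P)\vee S\big)\wedge A,\qquad R_{j+1}=R_j\vee((R_j\vee M_j)\wedge P),$$
where $M_j=A$ for even $j$ and $M_j=B$ for odd $j$. For every $k\ge0$ we have $(0,1)\in R_1$. If $j<N$ and $0,\dots,j$ lie in one class of $R_j$, then $(j-1,j+1)\in R_{j+1}$. Hence $0,\dots,\min(j,N)$ lie in one class of $R_j$.

For fixed $j$ and large $k$, induction also shows that the only nontrivial classes of $R_j$ are $\{0,\dots,j\}$ and its mirror image, because $P$ splits all other pairs of $M_j$. So $S\wedge R_{2k_0+1}$ succeeds for every $k\le k_0$ and fails for large $k$.

Let $\tau_1$ be the disjunction of this test and the test for large lags. Among the lags $d\equiv1\pmod3$, it succeeds on all members of $L$ and on only finitely many others.

*Assembly.* Build $\tau_2$ for $d=3k+2$ in the same way, with $A$ and $B$ exchanged. Using Example 2, let $G$ have the value
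$$(S\wedge P)\vee(\gamma_1\wedge\tau_1)\vee(\gamma_2\wedge\tau_2).$$
The first test succeeds exactly when $3\mid d$. For other $d$, the tests $\gamma_1,\gamma_2$ select the appropriate $\tau_i$. Lemma 1 completes the proof. □

**Example 3:** Let $L$ be the set of composite numbers. Conversion to binary followed by trial division takes time $O(d)$. So there is a finite set $F$ of ordinary FDs such that, for large $d$, a history satisfying $\Sigma_3\cup F$ can violate $S\to G$ at lag $d$ exactly when $d$ is prime. □

## IV. Foundations

### A. Implication and Axiomatization

**Theorem 2:** *Given a finite set $F$ of ordinary FDs and an ordinary FD $\sigma$, deciding whether $\Sigma_3\cup F\models\sigma$ is $\Pi^0_1$-complete.*

**Proof:** Non-implication is recursively enumerable by Lemma 1. For hardness, take a Turing machine $\mathcal M$, and let $L$ consist of those $d$ for which $\mathcal M$ does not halt within $d$ steps on empty input. Using $1^d$ as a clock decides $L$ in linear time. Compute $F$ by Theorem 1.

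If $\mathcal M$ never halts, the lag set contains every $d\ge1$, so $S\to G$ is implied. If $\mathcal M$ halts, then $L$ is finite. The lag set then omits all large non-multiples of three, so $S\to G$ is not implied. □

**Corollary 1:** *No proof system with finite, mechanically checkable proofs is sound and complete for windowed and ordinary FDs over histories.*

**Proof:** Such a system would make a $\Pi^0_1$-complete set recursively enumerable. □

**Corollary 2:** *There is one fixed set $F$ of ordinary FDs for which deciding $\Sigma_3\cup F\models S\to_dG$, given only $d$ in binary, is EXPTIME-complete. This remains true if every rule of $F$ is given the finite window $[1,d]$.*

**Proof:** Lemma 1 gives membership, and shows that the change of windows has no effect. By padding, some EXPTIME-complete binary language is decidable in time $O(2^{|w|})$. Encode $w$ by $d=3b+1$, where $b$ has binary expansion $1w$. The encoded set is decidable in time $O(d)$ from $1^d$. Apply Theorem 1, and let the reduction handle the finitely many exceptions by a table. □

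With binary window bounds, the NP upper bound stated in [3, Theorem 2] would therefore give NP = EXPTIME.

### B. Validation with Bounded Look-Back

An incremental checker would like to compare each new tuple with only a bounded part of the past. Say that *a finite window suffices* for $X\to Y$ under $\Sigma$ if $\Sigma\cup\{X\to_{[1,q]}Y\}\models X\to Y$ for some $q$.

**Theorem 3:** *Given a finite set $F$ of ordinary FDs, deciding whether a finite window suffices for $S\to G$ under $\Sigma_3\cup F$ is $\Sigma^0_2$-complete.*

**Proof:** By Lemma 1, the property has the form $\exists q\,\forall d$ followed by a decidable condition.

For hardness, recall that finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [10]. Take a machine that enumerates the given set without repetition. Let $L$ consist of those $d$ for which it outputs nothing at step $\lfloor d/3\rfloor$. This set is decidable in linear time, so Theorem 1 applies.

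In that construction the value of $S$ is $\langle0,d\rangle$. Adding $S\to_{[1,q]}G$ therefore adds exactly $[1,q]$ to the lag set. So a finite window suffices if and only if $L$ contains almost all non-multiples of three. This holds if and only if the enumerated set is finite. □

### C. Decidable Cases

We use Büchi's theorem [11]: for a monadic second-order (MSO) sentence, the set of $d$ for which it holds in $(\{0,\dots,d\},+1)$ is ultimately periodic, with computable threshold and period. Meets, joins and the operators $\Delta(\cdot)$ are MSO-definable.

**Theorem 4:** *Let $\Sigma$ be a finite set of windowed and ordinary FDs, and let $\sigma$ be a rule of either kind. Then $\Sigma\models\sigma$ is decidable in each of the following cases.*

*(a) Every windowed FD in $\Sigma$ has its window within $[1,2]$. In this case linear time suffices.*

*(b) No window in $\Sigma$ has the form $[p,p]$ with $p\ge2$.*

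*(c) Every ordinary FD in $\Sigma$ has at most one attribute on its left side.*

*(d) $\Sigma$ contains at most two windowed FDs.*

**Proof:** Let $\Lambda$ be the lag set of the FD underlying $\sigma$. Write $s=\langle0,d\rangle$, and let $q\ge1$ bound all finite windows in $\Sigma$. For such a window $\Delta$ and $d\ge2q$, we have $\Delta(s)=\bot$. If $\Delta=[p,p]$, then $\Delta(\top)=H_p$. If $\Delta$ contains $p$ and $p+1$, then $\Delta(\top)=\top=H_1$, since $i$ and $i+1$ are connected through $i+p+1$ or through $i-p$.

(a) For $d\ge3$, the set $\{\bot,s,H_2,\top\}$ is closed under meets, joins and the three possible window operators. Their tables depend only on the parity of $d$. So $\Lambda$ is determined by $\theta_1,\dots,\theta_4$. Each of these is the least model of a Horn formula of linear size, with one variable for each pair of positions and each attribute or rule. That model can be computed in linear time [12].

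(b) For $d\ge2q$, all values lie in $\{\bot,s,\top\}$, and the operation tables do not depend on $d$. Hence $\theta_1,\dots,\theta_{2q}$ determine $\Lambda$.

(c) For each attribute $C$ and each $1\le j\le q$, use a set variable to declare some pairs $(i,i+j)$ equal on $C$. The closure of the seed and the declared pairs under the ordinary FDs is MSO-definable. Indeed, the value of $C$ is $\top$ if those FDs imply $\emptyset\to C$. Otherwise it is generated by the seed pairs and declared pairs of the attributes $C'$ for which they imply $C'\to C$.

Now $d\notin\Lambda$ if and only if, for some declaration, this closure satisfies the windowed FDs and violates the goal at $(0,d)$. For the forward direction, declare all pairs of $\theta_d$ at distance at most $q$. For the converse, the closure is itself a counterexample. Büchi's theorem applies.

(d) Compute $\theta_d$ in rounds, each applying all inequalities (1) once. The result of a fixed number of rounds is MSO-definable. It therefore suffices to bound the number of rounds computably and independently of $d$. We may assume $d\ge2q$.

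A *pass* closes the seed and the current outputs of the windowed FDs under the ordinary FDs, and then recomputes those outputs. By monotonicity, it suffices to bound the number of passes and the number of rounds in each.

In the first pass all inputs lie in $\{\bot,s,\top\}$. If no windowed FD has input $\top$, the computation ends. Otherwise one of them has input $\top$, and its output is permanently $H_m$ for some $m\le q$. While the other output is $\bot$, all values lie in $\{\bot,s,H_m,H_m\vee s,\top\}$. So the other output can become nontrivial only when its input $J$ contains $H_m$. Such an input can grow fewer than $m$ times. This bounds the number of passes.

In each later pass, all values are generated by $\bot,\top,s,H_m$ and one partition $E$, where $E=\bot$ or $E=\Delta(J)$ with $J\ge H_m$. The edges generating $E$ have length at most $q$, and they are invariant under translation by multiples of $m$ within $\{0,\dots,d\}$.

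Call a class of $E$ *large* if it has more than $m$ points. A large class contains a connected set of $m+1$ points. This set has diameter at most $mq$, and two of its points are congruent modulo $m$. Translating it repeatedly to the left by their difference gives overlapping connected sets, so the class meets $\{0,\dots,mq\}$. There are thus at most $mq+1$ large classes.

Color each point by its residue modulo $m$, by its large class if it has one, and by whether it is $0$, $d$ or neither. The permutations that preserve the colors and $E$ preserve every value in the pass. Under these permutations, the orbit of a pair of points is determined by:

- the colors of the two points;
- whether the points are equal, and whether they are $E$-equivalent;
- the multisets of colors in their classes, where these are not large.

The number of orbits is therefore bounded by a computable function of $q$. Each value is a union of orbits, so it can grow only a bounded number of times. □

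**Remarks.** The periodicity rule $\emptyset\to_3P$ is also essential. If no premise has an empty left side, then all values lie in $\{\bot,s\}$. Implication at lag $d$ is then classical implication from the rules whose windows contain $d$. The same holds if timestamps may be missing, since the two violating tuples alone then form a counterexample. In both cases it is correct to compute a temporal closure by intersecting and merging windows, as [3] does.

## V. Related Work

**Graph Dependencies.** TGFDs [3] extend the graph functional dependencies of Fan, Wu and Xu [13], whose implication problem is NP-complete because of pattern embedding. Our lower bounds use a one-node pattern, so their source is the interaction between windows and ordinary FDs.

**Temporal Dependencies.** Vianu's dynamic FDs [14] relate consecutive database states, and [15] surveys early temporal FDs. Wijsen [16] gives completeness results for temporal FDs on objects. Differential dependencies [17] can express a window as a distance condition on a time attribute, but they do not force the intermediate timestamps to be present. Baltag, van Benthem and Li [18] obtain decidable logics of dependence for dynamical systems. We know of no earlier undecidability result for FDs with time windows alone.

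**Undecidable Constraint Languages.** Implication is undecidable for FDs with inclusion dependencies [19], [20]. Satisfiability is undecidable for two-variable logic with three equivalence relations [21], and for several extensions of two-variable logic on data words [22]. Ronca et al. [23] show that a window-size problem is undecidable for temporal Datalog, which is the closest precedent for Theorem 3. Those languages can move values between columns, assert the existence of elements, or label positions. The rules studied here have none of these features.

**Partition Lattices and Congruence Closure.** The two rows and two matchings of our ladder come from Zádori's proof that finite partition lattices have four generators [7]; see Czédli's exposition [8]. The partitions $R_j$ adapt his recursion, and the last formula of Lemma 2 adapts his circle principle. His terms grow with the ladder, and his generators distinguish its two ends. Here one finite system must serve all large ladders under an unavoidable mirror symmetry, which is what Lemmas 2 and 3 achieve. The connection between FDs and congruence closure goes back to [6]. Undecidability for programs over uninterpreted functions is known [24], and Lemma 5 is an encoding of that general kind.

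## VI. Conclusion

On finite gap-free histories, three fixed windowed FDs make implication between ordinary FDs undecidable. Two windowed premises keep it decidable, and windows of lag at most two keep it in linear time. The temporal closure of a fixed rule set can encode arbitrary linear-time computation in the lag. Two natural questions remain: to classify all fixed sets of windowed FDs by decidability, and to determine the corresponding thresholds for infinite histories.
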